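\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
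\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title[Conditional Mixing for Hawkes Processes]{Conditional Mixing for Multivariate Hawkes Processes and a Phase Transition under Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A partially recorded stationary process is conditionally mixing if, given the record, its infinitely remote hidden past carries no further information. This is a stability property of the nonlinear filter, and it extends graphical Markov properties from bounded intervals to the whole time axis. We prove that every subcritical linear Hawkes process with finitely many components is conditionally mixing, for arbitrary integrable link functions and with an explicit bound. For translation invariant subcritical linear networks on a lattice, recorded at every site, the property holds for all but countably many scalings of the baseline intensity. For finite nonlinear networks that satisfy the usual contraction condition and have rates bounded away from zero, it holds when $\int u\,\phi(u)^2\,du<\infty$ for all link functions $\phi$. The exponent of $u$ is sharp: we construct a feed-forward network with inhibition that is not conditionally mixing, although $\int u^\gamma\phi(u)^2\,du<\infty$ for all $0\le\gamma<1$. As an application, we complete the proof of the global Markov properties stated by Eichler, Dahlhaus and Dueck.
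\end{abstract}
\maketitle

\section{Introduction}

The mutually exciting point processes of \citet{hawkes71} are a standard model for events that trigger one another, such as earthquakes, trades or the spikes of neurons. Each event changes the future intensities by amounts that are described by link functions. In the original linear model these contributions are nonnegative and add up. In the nonlinear model of \citet{bm96} their sum passes through a rate function, which makes inhibition possible.

Usually only some components of such a system are recorded. \citet{edd16} proposed to read the dependences among these components from the Granger causality graph of the full system, by means of two global Markov properties. On a bounded interval such properties follow from a factorization of the likelihood \citep{didelez08}. They also propagate forward from an initial history that already has them \citep{gr22}. A stationary process, however, has no initial time. \citet{edd16} move the starting time to $-\infty$ and assert that the factorization survives, which is not automatic (Example \ref{ex-switch}). The passage to the limit is valid if, up to null sets,
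\begin{equation}
\label{CM}
\bigcap_{T>0}\big(\F_S(0)\vee\F(-T)\big)=\F_S(0),
\end{equation}
where $\F_S(t)$ is the history of the recorded components and $\F(t)$ that of the whole system.

Identity \eqref{CM} answers a basic question about partial observation. It says that an observer who was once told the complete hidden state eventually loses all advantage over one who was not. For time series it is the conditional mixing condition (M) of \citet{eichler12}. He expected it to hold for most stationary models, but noted that no sufficient conditions were known for autoregressions outside the Gaussian case.

In nonlinear filtering, the identity was taken for granted by \citet{kunita71}, and the gap was found by \citet{bcl04}. It holds under absolute regularity and a nondegeneracy condition \citep{vh09,tvh14}, while triviality of the tail is not enough \citep{vh12}. With infinitely many observed components it can fail even for short range interactions, through a phase transition of the conditional law \citep{rvh15}.

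In this paper we study \eqref{CM} for Hawkes processes and find that the linear and the nonlinear model behave differently. For finite subcritical linear networks the identity always holds (Theorem \ref{thm-linear}). No decay or regularity of the link functions is needed beyond integrability. For translation invariant linear networks on a lattice, which is the type of setting in which \citet{rvh15} found their transition, it holds for all but countably many scalings of the baseline (Theorem \ref{thm-lattice}). For finite contracting nonlinear networks with rates bounded away from zero, it holds if $\int u\,\phi_{ji}(u)^2du<\infty$ (Theorem \ref{thm-nonlinear}). No smaller power of $u$ suffices. Theorem \ref{thm-transition} gives a network of eleven components without any feedback in which the remote hidden past determines a present hidden sign with probability close to one, while the record alone favours neither sign.

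The proofs draw on several earlier ideas. Entropy arguments for the prediction of observations go back to Pinsker and were used in filtering by \citet{rvh15}. Our bound on the information carried by old clusters resembles the conditional entropy method for lamplighter groups \citep[see][]{fs23}. The passage from prediction to filtering by deconvolution appears, for additive noise, in \citet{vh08}. The proof of Theorem \ref{thm-nonlinear} combines a variance bound with an argument in the spirit of \citet{vh09}. The counterexample uses a hidden symmetry, as in \citet{rvh15}, and a multiscale scheme of the kind used by \citet{ns86} and \citet{abbe18}.

Section \ref{sec-hawkes} recalls the model, and Section \ref{sec-graph} relates conditional mixing to graphical modelling. Section \ref{sec-main} states the main results and their application. Section \ref{sec-conclusion} lists what remains open. The longer proofs are in the appendix.

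\section{Multivariate Hawkes processes}
\label{sec-hawkes}

Let $N=(N_j)_{j\in V}$ be a stationary point process on $\R$ with finite mean intensities and without simultaneous events. The set $V=\{1,\ldots,d\}$ is finite, except in Theorem \ref{thm-lattice}. For $S\subseteq V$, let $\F_S(t)$ and $\F_S(s,t]$ be generated by the events of $N_S=(N_j)_{j\in S}$ in $(-\infty,t]$ and in $(s,t]$, and put $\F(t)=\F_V(t)$. All $\sigma$-algebras include the null sets.

\begin{definition}
\label{def-hawkes}
$N$ is a Hawkes process if its conditional intensities are
\begin{equation}
\label{intensity}
\lambda_j(t)=f_j\Big(\sum_{i\in V}\int_{(-\infty,t)}\phi_{ji}(t-s)\,N_i(ds)\Big),
\end{equation}
where the rate functions $f_j:\R\to[0,\infty)$ are $1$-Lipschitz, the link functions $\phi_{ji}:(0,\infty)\to\R$ are integrable, and the matrix $\big(\int|\phi_{ji}|\big)_{j,i}$ has spectral radius less than one. The process is linear if all $\phi_{ji}\ge0$ and $f_j(z)=\nu_j+z$ for $z\ge0$.
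\end{definition}

Under these conditions there is exactly one stationary law with finite mean intensities \citep[Theorem 7]{bm96}. It can be realized by thinning: for independent unit rate Poisson measures $\Pi_j$ on $\R\times(0,\infty)$, there is an adapted stationary solution of
\begin{equation}
\label{thinning}
N_j(dt)=\Pi_j\big(dt\times(0,\lambda_j(t)]\big).
\end{equation}
We call $\Pi_j$ the driving noise of component $j$.

A linear Hawkes process also has a cluster representation \citep{ho74}. Roots of type $j$ arrive as a Poisson process of rate $\nu_j$. Every event of type $i$ at time $s$ has children of type $j$ according to a Poisson process with intensity $\phi_{ji}(\cdot-s)$. A cluster consists of a root and all its descendants, and it has finite mean size. The clusters form a Poisson process $\eta$, and $N$ is their superposition. We write $\eta(s,t]$ for the collection of clusters rooted in $(s,t]$, and $\C(t)$ for the $\sigma$-algebra generated by the complete clusters rooted in $(-\infty,t]$. Note that $\F(t)\subseteq\C(t)$.

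\section{Graphical modelling and conditional mixing}
\label{sec-graph}

We use the graphical notions of \citet{edd16}. The graph $G$ of a Hawkes process has an edge $i\to j$ unless $\phi_{ji}=0$ almost everywhere. A path may traverse edges in either direction and may repeat vertices. An inner vertex of a path is a collider if both adjacent edges point to it. A set $C$ blocks the path if some collider lies outside $C$ or some other inner vertex lies in $C$. The set $\an(S)$ consists of $S$ and all its ancestors. The moral graph $G_{\an(S)}^{\rm m}$ has vertex set $\an(S)$ and joins two vertices if they are adjacent in $G$ or have a common child in $\an(S)$.

For disjoint $A,B\subseteq S$, we say that $N_A$ does not Granger-cause $N_B$ with respect to $N_S$ if $\E(\lambda_b(t)\mid\F_S(t))$ is $\F_{S\setminus A}(t)$-measurable for all $b\in B$ and all $t$.

The following variant of an example of \citet{kaijser75} shows that a factorization on bounded intervals need not give conditional independence on the line.

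\begin{example}
\label{ex-switch}
Let $N_3$ be a Poisson process. Let $Z(t)\in\{0,1\}$ switch at each event of $N_3$, with $Z(0)$ a fair coin independent of $N_3$. Given $Z$, let $N_1$ and $N_2$ be independent Poisson processes of rate $1+Z(t)$. By the law of large numbers, $Z(t)$ is a function of the past of $(N_1,N_3)$, and also of the past of $(N_2,N_3)$. Hence, given the past, the likelihood on any bounded interval factorizes according to the graph $1\leftarrow3\to2$. But $N_1$ and $N_2$ are dependent given $N_3$, since each of them reveals $Z(0)$.
\end{example}

\begin{definition}
$N$ is conditionally mixing given $N_S$ if \eqref{CM} holds. It is conditionally mixing if \eqref{CM} holds for every $S\subseteq V$.
\end{definition}

By stationarity, the time $0$ in \eqref{CM} can be replaced by any other time. Under this condition the argument of \citet{edd16} can be completed.

\begin{proposition}
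\label{prop-markov}
Let $N$ be a conditionally mixing Hawkes process, and let $A,B\subseteq S$ be disjoint.
\begin{enumerate}
\item If $S\setminus A$ blocks every path that starts in $A$ and ends with an arrowhead in $B$, then $N_A$ does not Granger-cause $N_B$ with respect to $N_S$.
\item If $C\subseteq S\setminus(A\cup B)$ separates $A$ from $B$ in $G^{\rm m}_{\an(S)}$, then $N_A\indep N_B\mid N_C$.
\end{enumerate}
\end{proposition}

\section{Forgetting and Phase Transition}
\label{sec-main}

Let $\|\cdot\|$ be the total variation norm, so that two probability measures have distance at most $2$. For $\sigma$-algebras $\A\subseteq\B$ and a random element $X$ of a standard Borel space, put
\[
\Delta(X;\B,\A)=\E\,\big\|\Prob(X\in\cdot\mid\B)-\Prob(X\in\cdot\mid\A)\big\|.
\]
Our first theorem compares two observers who want to reconstruct the recent clusters, including their hidden events. One sees only $N_S$ on $(0,T]$. The other also knows every cluster that started before time $0$.

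\begin{theorem}
\label{thm-linear}
Every linear Hawkes process is conditionally mixing. More precisely, let $S\subseteq V$, $m>0$ and $T=nm$ with an integer $n\ge1$. Let $\mu$ be the expected number of events of $N_S$ in $(0,m]$, and let $n\eps_n$ be the expected number of events of $N_S$ in $(0,T]$ whose root lies in $(-\infty,0]$. Then $\eps_n\to0$ as $n\to\infty$, and
\begin{equation}
\label{bound}
\Delta\big(\eta(T-m,T];\ \C(0)\vee\F_S(0,T],\ \F_S(0,T]\big)
\le24\,e^{2\mu}\sqrt{\eps_n\log(e\mu/\eps_n)},
\end{equation}
where the right side is read as $0$ if $\eps_n=0$.
\end{theorem}

The hidden part of the network enters the bound only through $\mu$ and $\eps_n$. If the link functions have finite first moments, then $n\eps_n$ is bounded, and for fixed $m$ the right side is of order $\sqrt{\log T/T}$.

The proof uses linearity twice. First, knowledge of the old clusters helps to predict the record essentially only by telling which recorded events are old. These labels have sublinear entropy. Second, new clusters add independent compound Poisson noise to the record, and convolution with such noise has a bounded inverse. Two observers who make nearly the same predictions must therefore nearly agree about the new clusters.

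The factor $e^{2\mu}$ makes \eqref{bound} useless when infinitely many components are recorded. To treat this case, let $V=\Z^D\times\{1,\ldots,d\}$. Suppose that the link function from $(u,i)$ to $(v,j)$ is $\phi_{ji}^{v-u}\ge0$, where the matrix $\sum_v\int\phi^v$ has finite entries and spectral radius less than one. Let component $(v,j)$ have baseline intensity $s\nu_j$ with $s>0$. The cluster construction then defines a process $N^s$ that is stationary in space and time.

\begin{theorem}
\label{thm-lattice}
Let $S=\Z^D\times S_0$ with $S_0\subseteq\{1,\ldots,d\}$. For all but countably many $s>0$, the process $N^s$ is conditionally mixing given $N^s_S$.
\end{theorem}

Thus there is no interval of values of $s$ on which the remote past is remembered, even if the hidden components have symmetries that the record cannot resolve. We now return to finite networks and admit nonlinear rate functions.

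\begin{theorem}
\label{thm-nonlinear}
Let $N$ be a Hawkes process with $\inf_zf_j(z)>0$ for all $j$. If
\begin{equation}
\label{half}
\int_0^\infty u\,\phi_{ji}(u)^2\,du<\infty\qquad\text{for all }i,j,
\end{equation}
then $N$ is conditionally mixing.
\end{theorem}

Condition \eqref{half} holds whenever $|\phi_{ji}|$ has a decreasing integrable majorant, because then $u|\phi_{ji}(u)|$ is bounded. The next theorem shows that it cannot be dropped, and that the power of $u$ cannot be lowered.

\begin{theorem}
\label{thm-transition}
Let $0<\eps<e^{-2}$. There is a Hawkes process with eleven components, an acyclic graph, rate functions $f_j(z)=1+\max(z,0)$ and bounded link functions satisfying
\[
\int_0^\infty u^\gamma\phi_{ji}(u)^2\,du<\infty\qquad\text{for all }0\le\gamma<1,
\]
together with a set $S$ of three components, such that the following holds for the hidden variable $\sigma=\sign\big(N_1([-1,0))-N_2([-1,0))\big)$.
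\begin{enumerate}
\item $\Prob(\sigma=1\mid N_S)=\Prob(\sigma=-1\mid N_S)$ almost surely.
\item Some random variable that is $\F_S(1)\vee\F(-T)$-measurable for every $T$ equals $\sigma$ with probability at least $1-\eps$.
\end{enumerate}
In particular, $N$ is not conditionally mixing given $N_S$.
\end{theorem}

If the link functions of this network are replaced by their absolute values, it becomes linear and Theorem \ref{thm-linear} applies. In this sense the transition is caused by inhibition.

\subsection{Application}

We can now return to the questions from graphical modelling.

\begin{corollary}
\label{cor}
\begin{enumerate}
\item Both Markov properties of Proposition \ref{prop-markov} hold for every linear Hawkes process, and for every Hawkes process that satisfies the assumptions of Theorem \ref{thm-nonlinear}.
\item For a linear Hawkes process and any $h>0$, the time series of counts $Y^h_t=N((th-h,th])$, $t\in\Z$, satisfies \eqref{CM} for its own histories and every $S\subseteq V$.
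\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Proposition \ref{prop-markov} with Theorems \ref{thm-linear} and \ref{thm-nonlinear}. For (ii), move every recorded event to the right end of its bin and let $m$ be a multiple of $h$. Lemma \ref{lem-cluster} allows multiple points, so the proof of Theorem \ref{thm-linear} applies to these records without change.
\end{proof}

The linear case of (i) is the Markov theorem stated by \citet{edd16}. Part (ii) verifies condition (M) of \citet{eichler12} for the non-Gaussian time series on which their estimator is based.

\section{Concluding Remarks}
\label{sec-conclusion}

A finite subcritical linear Hawkes network forgets its remote hidden past, whatever its link functions are. For contracting nonlinear networks with rates bounded away from zero, forgetting is guaranteed by \eqref{half} and can fail under every smaller power of $u$. The failure has nothing to do with multiple stationary states, since the network of Theorem \ref{thm-transition} has a unique stationary law. It occurs only in the conditional distribution.

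Several questions remain. We do not know whether the exceptional set in Theorem \ref{thm-lattice} can be nonempty, and we do not claim that the rate in \eqref{bound} is optimal. Theorem \ref{thm-nonlinear} does not cover rates that vanish, as in an absolute refractory period. Finally, we have only shown that conditional mixing is sufficient for the Markov properties, so Theorem \ref{thm-transition} does not assert that they fail.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop-markov}]
Let $W=\an(S)$, and let $C$ separate two sets $A$ and $B'$ in $G_W^{\rm m}$. The intensities of $N_W$ depend only on $N_W$. Given $\F(-T)$, the law of $N_W$ on $(-T,t]$ therefore has the density
\[
\prod_{j\in W}\exp\Big(\int_{(-T,t]}\log\lambda_j\,dN_j-\int_{-T}^t(\lambda_j-1)\,du\Big)
\]
with respect to independent unit Poisson processes \citep{jacod75}. The $j$-th factor involves only $j$ and its parents, which are pairwise joined in $G_W^{\rm m}$. Hence
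\[
\F_A(t)\indep\F_{B'}(t)\mid\F_C(t)\vee\F(-T).
\]
Reverse martingale convergence and \eqref{CM} give $\F_A(t)\indep\F_{B'}(t)\mid\F_C(t)$. Taking $B'=B$ and letting $t\to\infty$ proves (ii).

For (i), let $C=S\setminus A$ and let $B'$ be the set of parents of $B$ outside $C$. Then $B'\cap A=\emptyset$. Moreover $C$ blocks every path from $A$ to $B'$, since an unblocked one could be extended by an edge into $B$. For disjoint sets, $C$ blocks all paths between $A$ and $B'$ if and only if it separates them in the moral graph of $\an(A\cup B'\cup C)$ \citep{koster02}, and here this ancestral set is $W$. For $b\in B$ the intensity $\lambda_b(t)$ is $\F_{B'\cup C}(t)$-measurable. The conditional independence above thus gives $\E(\lambda_b(t)\mid\F_S(t))=\E(\lambda_b(t)\mid\F_C(t))$.
\end{proof}

The proof of Theorem \ref{thm-linear} rests on two lemmas. Let $\mathbb M$ be the set of finite counting measures on a standard Borel space, and write $|y|$ for the number of points of $y\in\mathbb M$. If the conditional law of $O$ given $\A$ has finite support, $H(O\mid\A)$ denotes its expected entropy. When this is finite, the conditional mutual information is $I(X;O\mid\A)=H(O\mid\A)-H(O\mid\A\vee\sigma(X))$.

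\begin{lemma}
\label{lem-basic}
\begin{enumerate}
\item $\Delta(X;\A\vee\sigma(O),\A)^2\le2I(X;O\mid\A)$.
\item If $\A'\subseteq\A\subseteq\B\subseteq\B'$, then $\Delta(X;\B,\A)\le2\Delta(X;\B',\A')$.
\item $\Delta(X;\B\vee\sigma(Y),\A\vee\sigma(Y))\le2\Delta((X,Y);\B,\A)$.
\item If $Y^\circ\le Y$ are random elements of $\mathbb M$ and $0<\alpha\le1$, then
\[
H(Y^\circ\mid Y)\le\alpha\,\E|Y|+\log(1/\alpha)\,\E|Y^\circ|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the inequalities of Pinsker and Jensen. For (ii), Jensen's inequality bounds both $\Delta(X;\B,\A')$ and $\Delta(X;\A,\A')$ by $\Delta(X;\B',\A')$.

For (iii), let $p,p'$ be two laws of $(X,Y)$ with conditional laws $p_y,p'_y$ of $X$ given $Y=y$. The triangle inequality gives
\[
\int\|p_y-p'_y\|\,p(Y\in dy)\le\|p-p'\|+\|p(Y\in\cdot)-p'(Y\in\cdot)\|\le2\|p-p'\|.
\]
Apply this to the conditional laws given $\B$ and $\A$.

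For (iv), the weights $\alpha^{|y|}e^{-\alpha|Y|}$ of the configurations $y\le Y$ sum to at most $(1+\alpha)^{|Y|}e^{-\alpha|Y|}\le1$. By Gibbs' inequality, the entropy is at most the mean negative logarithm of the weight of $Y^\circ$.
\end{proof}

\begin{lemma}
\label{lem-cluster}
Let $\eta_k$, $k\in\Z$, be independent and identically distributed finite Poisson processes on a standard Borel space, and let $o_0,o_1,\ldots$ be measurable maps from this space to $\mathbb M$. Put
\[
Y_k=\sum_{l\ge0}\sum_{x\in\eta_{k-l}}o_l(x),
\]
and suppose that $\mu=\E|Y_k|<\infty$. For $k\ge1$ let $Y_k^\circ$ be the part of $Y_k$ that comes from the $\eta_i$ with $i\le0$. Put $\eps=n^{-1}\sum_{k=1}^n\E|Y_k^\circ|$, $\A_k=\sigma(Y_1,\ldots,Y_k)$ and $\B_k=\A_k\vee\sigma(\eta_i:i\le0)$. Then
\[
\Delta(\eta_n;\B_n,\A_n)\le24\,e^{2\mu}\sqrt{\eps\log(e\mu/\eps)}.
\]
\end{lemma}

\begin{proof}
If $\eps=0$, both sides vanish. Otherwise put $L=\eps\log(e\mu/\eps)$, so that $L\ge\eps$.

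\emph{Step 1: prediction of the record.}
Let $O_k=(Y_1^\circ,\ldots,Y_k^\circ)$ and $H_k=H(O_k\mid\A_k)$, with $H_0=0$. By the chain rule,
\[
H_k\le H(O_{k-1}\mid\A_k)+H(Y_k^\circ\mid Y_k)
=H_{k-1}-I(Y_k;O_{k-1}\mid\A_{k-1})+H(Y_k^\circ\mid Y_k).
\]
Summing over $k$ and using Lemma \ref{lem-basic}(iv) with $\alpha=\eps/\mu$, we get
\begin{equation}
\label{info}
\frac1n\sum_{k=1}^nI(Y_k;O_{k-1}\mid\A_{k-1})\le L.
\end{equation}

The new parts $Y_k^*=Y_k-Y_k^\circ$ are independent of $(\eta_i)_{i\le0}$. So the law of $Y_k^*$ given $\B_{k-1}$ is its law given $Y_1^*,\ldots,Y_{k-1}^*$. It is then also its law given the intermediate $\sigma$-algebra $\A_{k-1}\vee\sigma(O_{k-1})$. Consequently
\[
\Delta\big(Y_k;\B_{k-1},\A_{k-1}\vee\sigma(O_{k-1})\big)\le4\,\Prob(Y_k^\circ\ne0)\le4\sqrt{\E|Y_k^\circ|}.
\]
Put $d_k=\Delta(Y_k;\B_{k-1},\A_{k-1})$. Lemma \ref{lem-basic}(i), \eqref{info} and concavity give
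\[
\frac1n\sum_{k=1}^nd_k\le4\sqrt\eps+\sqrt{2L}\le6\sqrt L.
\]

A shift by $n-k$ shows that $d_k=\Delta(Y_n;\B',\A')$, where $\A'=\sigma(Y_{n-k+1},\ldots,Y_{n-1})$ and $\B'=\A'\vee\sigma(\eta_i:i\le n-k)$. Since $\A'\subseteq\A_{n-1}\subseteq\B_{n-1}\subseteq\B'$, Lemma \ref{lem-basic}(ii) gives $d_n\le2d_k$ for all $k\le n$. Hence $d_n\le12\sqrt L$.

\emph{Step 2: deconvolution.}
Write $Y_n=R+U$ with $U=\sum_{x\in\eta_n}o_0(x)$. The process $\eta_n$ is independent of $\B_{n-1}\vee\sigma(R)$. Let $q$ be the image of its intensity measure under $o_0$, restricted to $\mathbb M\setminus\{0\}$. Then $\|q\|\le\mu$.

The finite signed measures on $(\mathbb M,+)$ form a commutative Banach algebra under convolution. In this algebra the law $\kappa$ of $U$ is invertible:
\[
\kappa=e^{-\|q\|}\sum_{l\ge0}\frac{q^{*l}}{l!},\qquad
\kappa^{-1}=e^{\|q\|}\sum_{l\ge0}\frac{(-q)^{*l}}{l!},\qquad
\|\kappa^{-1}\|\le e^{2\mu}.
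\]
Given either $\A_{n-1}$ or $\B_{n-1}$, the law of $Y_n$ is that of $R$ convolved with $\kappa$. Therefore
\[
\Delta\big((\eta_n,R);\B_{n-1},\A_{n-1}\big)=\Delta(R;\B_{n-1},\A_{n-1})\le e^{2\mu}d_n.
\]
As $(\eta_n,Y_n)$ is a function of $(\eta_n,R)$, Lemma \ref{lem-basic}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-linear}]
Let $\eta_k$ be $\eta(km-m,km]$, shifted so that its roots lie in $(0,m]$. Let $o_l(x)$ consist of the events of the cluster $x$ with type in $S$ and time in $(lm,lm+m]$, shifted to $(0,m]$. Then \eqref{bound} is Lemma \ref{lem-cluster}. The numbers $\E|Y_k^\circ|$ are the tails of a convergent series with sum $\mu$, so $\eps_n\to0$.

Put $\T=\bigcap_T\big(\F_S(0)\vee\C(-T)\big)$, and let $X$ be a bounded function of $\eta(-m,0]$. By \eqref{bound} and stationarity,
\[
\E\big(X\mid\F_S(0)\vee\C(-nm)\big)-\E\big(X\mid\F_S(-nm,0]\big)\to0\quad\text{in }L^1.
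\]
Martingale convergence yields $\E(X\mid\T)=\E(X\mid\F_S(0))$. As $m$ varies, these $X$ are dense in $L^1(\C(0))$. Since $\T\subseteq\C(0)$, it follows that $\T=\F_S(0)$. This implies \eqref{CM}, because $\F(-T)\subseteq\C(-T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lattice}]
Let $sQ$ be the intensity measure of the clusters of $N^s$. Take a Poisson process of clusters with labels in $(0,\infty)$, whose intensity is $Q$ times Lebesgue measure. Let $\eta^s$ consist of the clusters with label at most $s$, with the labels removed. For the process built from $\eta^s$, put $\Y^s=\F_S(0)$ and $\T^s=\bigcap_T\big(\F_S(0)\vee\C(-T)\big)$. We show that $\T^s=\Y^s$ for all but countably many $s$.

\emph{Step 1: conditional means of cluster counts.}
Fix an integer $m\ge1$. Let $A$ be a measurable set of clusters that are rooted at site $0$ during $(-m,0]$ and stay within distance $m$ of that site. Put
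\[
\underline e(s)=\E\big[\E(\eta^s(A)/s\mid\Y^s)^2\big],\qquad
\overline e(s)=\E\big[\E(\eta^s(A)/s\mid\T^s)^2\big],
\]
so that $\underline e(s)\le\overline e(s)$. We claim that
\begin{equation}
\label{interlace}
\overline e(s)\le\underline e(s')\qquad\text{for }0<s'<s.
\end{equation}

Let $\Lambda=\{1,\ldots,n\}^D$, and call $(km-m,km]$ the $k$-th period, $1\le k\le n$. A cluster is inner if it is rooted after time $0$ and all its events lie at sites of $\Lambda$. Let $Y_k$ consist of the recorded events of $\eta^{s'}$ in $\Lambda$ during period $k$, and let $Y_k^\circ$ be the part that comes from clusters that are not inner. The rate of events whose cluster has diameter or duration greater than $r$ tends to zero as $r\to\infty$. Hence $\sum_k\E|Y_k^\circ|=o(n|\Lambda|)$. Define $O_k$ and $H_k$ as in the proof of Lemma \ref{lem-cluster}.

Split $(s',s]$ into $|\Lambda|$ intervals of equal length. Let $\xi_{kj}$ consist of the inner clusters that are rooted in period $k$ and have their label in the $j$-th interval. Let $Y_k^j$ be $Y_k$ plus the recorded events of $\xi_{k1},\ldots,\xi_{kj}$ in period $k$, and put $\D_{kj}=\sigma(Y_1,\ldots,Y_{k-1},Y_k^j)$. By independence,
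\[
I(\xi_{kj};O_k\mid\D_{kj})=H(O_k\mid\D_{kj})-H(O_k\mid\D_{k,j-1}).
\]
The sum over $j$ is at most $H_{k-1}+H(Y_k^\circ\mid Y_k^{|\Lambda|})-H_k$. By Lemma \ref{lem-basic}(iv) with arbitrarily small $\alpha$, the sum over all $n|\Lambda|$ pairs $(k,j)$ is thus $o(n|\Lambda|)$. So we can choose $k$ and $j$, depending on $n$, such that
\begin{equation}
\label{layer}
\Delta(\xi;\D',\D)\to0,\qquad\text{where }\xi=\xi_{kj},\quad\D=\D_{kj},\quad\D'=\D\vee\sigma(O_k).
\end{equation}

Let $v$ range over the sites at distance more than $m$ from the complement of $\Lambda$. Let $A_v$ be the translate of $A$ to site $v$ and period $k$. It consists of inner clusters. Put
\[
Z_v=\eta^{s'}(A_v)/s',\qquad W_v=\E(Z_v\mid\D')-\E(Z_v\mid\D).
\]
The data generating $\D$ are a part of the record of $\eta^{s'}$ up to time $km$, plus independent noise. Hence $\E[\E(Z_v\mid\D)^2]\le\underline e(s')$.

The $\sigma$-algebra $\D'$ determines the contribution of the inner clusters to these data. Consider the record of $\eta^s$ up to time $km$, together with the clusters of $\eta^s$ rooted before time $0$. It is a function of this contribution and of further clusters, which are independent of the pair formed by the contribution and $Z_v$. Labels are conditionally uniform, so $\E(Z_v\mid\eta^s)=\eta^s(A_v)/s$. Hence $\E[\E(Z_v\mid\D')^2]\ge\overline e(s)$, and
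\begin{equation}
\label{gap}
\E W_v^2\ge\overline e(s)-\underline e(s').
\end{equation}

Uniformity of the labels also shows that, given $\D$ or $\D'$, the mean of $\xi(A_v)$ is $(s-s')/|\Lambda|$ times that of $Z_v$. The sets $A_v$ are disjoint, so the Cauchy--Schwarz inequality gives
\[
\frac{s-s'}{|\Lambda|}\sum_v\E|W_v|\le\big(2\,\E|\xi|^2\big)^{1/2}\,\Delta(\xi;\D',\D)^{1/2}.
\]
The number $|\xi|$ of clusters in $\xi$ is Poisson with bounded mean. By \eqref{layer}, $\min_v\E|W_v|\to0$. The third absolute moments of $W_v$ are bounded, so also $\min_v\E W_v^2\to0$. With \eqref{gap} this proves \eqref{interlace}.

By \eqref{interlace}, the open intervals $(\underline e(s),\overline e(s))$ are disjoint, so all but countably many are empty. For each $m$, let $A$ run through a countable generating algebra of such sets. Outside a countable set of values of $s$ we obtain
\begin{equation}
\label{first}
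\E(\eta^s(A)\mid\T^s)=\E(\eta^s(A)\mid\Y^s)
\end{equation}
for all these $A$ and all their spatial translates.

\emph{Step 2: from means to laws.}
Fix such an $s$, drop it from the notation, and restrict $\eta$ to clusters rooted in $(-\infty,0]$. Let $Y$ be the record up to time $0$, and let $o(x)$ be the contribution of a cluster $x$ to it. Let $\mathcal K$ be the space of bounded $\T$-measurable $F=F(\eta)$ with $\E(F\mid Y)=0$.

For $F\in\mathcal K$ put $F^x=F(\eta+\delta_x)$. By Mecke's formula, an almost sure identity persists when $x$ is added, for $Q$-almost all $x$. For each integer $T$, the variable $F$ is a function of $Y$ and of the clusters rooted before $-T$. The same is then true of $F^x$, so $F^x$ is $\T$-measurable. For bounded $h$, \eqref{first} and Mecke's formula give
\[
0=\E\big[F\,h(Y)\,\eta(A)\big]=s\int_A\E\big[F^x\,h(Y+o(x))\big]\,Q(dx).
\]
Let $h$ run through the indicators of a countable generating algebra. Since $Y+o(x)$ determines $Y$, we find $F^x\in\mathcal K$ for almost all $x$.

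By induction, $\E F(\eta+\delta_{x_1}+\cdots+\delta_{x_l})=0$ almost everywhere, for every $l\ge0$. By the multivariate Mecke formula, $F$ is orthogonal to all polynomials in the counts of sets of finite $Q$-measure. These are dense in $L^2$, so $F=0$. Thus $\mathcal K=\{0\}$ and $\T=\Y$.
\end{proof}

For Theorem \ref{thm-nonlinear} we need a variance bound.

\begin{lemma}
\label{lem-var}
For every Hawkes process there is a constant $C$ such that, for all $g_i\in L^1\cap L^2$,
\[
\var\Big(\sum_i\int g_i\,dN_i\Big)\le C\sum_i\int g_i(t)^2\,dt.
\]
\end{lemma}

\begin{proof}
Use the construction \eqref{thinning}, and let $\mathcal G(s)$ be generated by the driving noise before time $s$. For a bounded functional $F$ of the noise, the Clark--Ocone formula \citep{lp11} gives
\begin{equation}
\label{clark}
\var F=\sum_j\int_\R\int_0^\infty\E\big[\E(D_{j,s,z}F\mid\mathcal G(s))^2\big]\,dz\,ds,
\end{equation}
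where $D_{j,s,z}F$ is the change in $F$ when the point $(s,z)$ is added to $\Pi_j$.

Let $N^*$ be the solution with this point added. It agrees with $N$ before time $s$, and it has an extra event at $s$ exactly if $z\le\lambda_j(s)$. After $s$, the discrepancy $|N^*-N|$ has intensity $|\lambda^*-\lambda|\le|\phi|*|N^*-N|$. Stop it after a fixed number of events. Its conditional mean measure $w$ given $\mathcal G(s)$ is then finite and satisfies
\[
w\le1_{\{z\le\lambda_j(s)\}}\,\delta_s\,\mathbf e_j+|\phi|*w,
\]
where $\mathbf e_j$ is the $j$-th unit vector. The matrix measure $\Psi=\sum_{l\ge0}|\phi|^{*l}$ is finite by the spectral radius condition. Iterating the inequality and removing the stopping, we bound the conditional mean of $|N^*-N|$ by $1_{\{z\le\lambda_j(s)\}}\Psi(\cdot-s)\,\mathbf e_j$.

Let $F$ be $\sum_i\int g_i\,dN_i$ truncated to $[-M,M]$. By \eqref{clark} and Young's inequality,
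\[
\var F\le\sum_j\E\lambda_j(0)\int_\R\Big(\sum_i\int|g_i(s+u)|\,\Psi_{ij}(du)\Big)^2ds\le C\sum_i\int g_i^2.
\]
Let $M\to\infty$ and apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-nonlinear}]
Let $N^-$ and $N^+$ be the restrictions of $N$ to $(-\infty,0]$ and $(0,\infty)$. We first show that their joint law is equivalent to a product measure. For $t>0$ put
\[
r_j(t)=\sum_i\int_{(-\infty,0]}\phi_{ji}(t-s)\,N_i(ds),\qquad\bar r_j(t)=\E r_j(t).
\]
By Lemma \ref{lem-var} and \eqref{half},
\begin{equation}
\label{energy}
\E\sum_j\int_0^\infty(r_j-\bar r_j)^2dt\le C\sum_{i,j}\int_0^\infty\!\!\int_t^\infty\phi_{ji}(u)^2\,du\,dt<\infty.
\end{equation}
Given $N^-$, the process $N^+$ has the law $P^r$ determined by the intensities
\[
f_j\Big(r_j(t)+\sum_i\int_{(0,t)}\phi_{ji}(t-s)\,N_i(ds)\Big).
\]
Define $P^{\bar r}$ in the same way. It is nonexplosive because $\bar r$ is bounded.

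By the likelihood formula, the relative entropy of two laws with intensities $\lambda$ and $\lambda'$ is the expected integral of $\sum_j\big(\lambda_j\log(\lambda_j/\lambda'_j)-\lambda_j+\lambda'_j\big)$. This integrand is at most $\sum_j(\lambda_j-\lambda'_j)^2/\lambda'_j$. The relative entropy of $P^r$ and $P^{\bar r}$, in either order and on the whole half line, is therefore at most
\[
\sum_j\frac1{\inf f_j}\int_0^\infty(r_j-\bar r_j)^2dt.
\]
By \eqref{energy} this is almost surely finite. So the law of $(N^-,N^+)$ is equivalent to the product $\tilde\Prob$ of the law of $N^-$ with $P^{\bar r}$.

Now work on the canonical space. Put $\Y=\sigma(N_S)$ and $\T=\bigcap_T(\Y\vee\F(-T))$. Both are shift invariant. Under $\tilde\Prob$, the law of $N^+$ given $\Y\vee\F(0)$ is a kernel $k(N_S^+,\cdot)$. By Bayes' formula, its conditional law under $\Prob$ is equivalent to $k(N_S^+,\cdot)$. Its laws given $\T$ and given $\Y$ are mixtures of these laws with $N_S^+$ fixed. Hence they are equivalent to each other, and
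\[
\beta(a):=\E\sup_B\big(\Prob(N^+\in B\mid\Y)-a\,\Prob(N^+\in B\mid\T)\big)\to0\qquad(a\to\infty).
\]
By stationarity, $\E\big(\Prob(F\mid\Y)-a\,\Prob(F\mid\T)\big)^+\le\beta(a)$ for every event $F$ that is determined by $N$ on some half line $(-t,\infty)$. By approximation this holds for all events. For $F\in\T$ it gives $\E[\Prob(F\mid\Y)1_{F^c}]\le\beta(a)$ for all $a$. Thus $\Prob(F\mid\Y)$ takes only the values $0$ and $1$, and $\T=\Y$.

An event $F$ in the left side of \eqref{CM} therefore belongs to both $\Y$ and $\F(0)$. Since $\tilde\Prob$ is a product measure, $1_F=\tilde\Prob(F\mid\F(0))$ is $\F_S(0)$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-transition}]
The record will give weak evidence about products of hidden signs at many lags. We choose the lags so that this evidence aligns the signs in larger and larger blocks. The constants $C_1,C_2,\delta,\kappa$ below are absolute. They are fixed first, then the numbers $q_i$, then $n_0$, and finally $K$.

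\emph{Step 1: the network.}
The inputs $N_1,N_2$ have no parents and are thus unit Poisson processes. Put $X(t)=N_1([t-1,t))-N_2([t-1,t))$ and
\[
Z_0(t)=K\sum_{y\in B}b_y\,X(t-3y),\qquad
Z_\pm(t)=X(t)\pm\sum_ca_c\,X(t-3L_c).
\]
Here $K>1$, the set $B$ is a finite set of nonnegative integers, and the real numbers $b_y$ are linearly independent over $\mathbb Q$. The index $c$ runs through a countable set, the lags $L_c$ are distinct positive integers, and $a_c>0$ with $\sum_ca_c\le1/4$.

Let $\delta_\pm=\delta<1$ and $\delta_0=K^{-1/2}$. Each channel $r\in\{0,+,-\}$ consists of two hidden components $H'_r,H''_r$ and a recorded component $Y_r$, with respective intensities
\[
1+\max(Z_r(t),0),\qquad1+\max(-Z_r(t),0),\qquad1+\delta_r^{-1}(H'_r+H''_r)([t-\delta_r,t)).
\]
This is a Hawkes process with eleven components and bounded integrable link functions. Its graph is acyclic, so the spectral radius in Definition \ref{def-hawkes} is zero. Exchanging $N_1$ with $N_2$ and each $H'_r$ with $H''_r$ preserves the law and the record, and changes the sign of $\sigma$. This proves (i).

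For $k\in\Z$ define the disjoint windows $J_k=[-3k-2,-3k+1)$, and put
\[
\sigma_k=\sign X(-3k),\qquad Y_{r,k}=Y_r((-3k,-3k+\delta_r]),\qquad O_k=Y_{+,k}-Y_{-,k}.
\]
The $\sigma_k\in\{-1,0,1\}$ are independent, $\sigma_0=\sigma$, and $\Prob(X(t)=1)\ge e^{-2}$. Given the inputs, $Y_{r,k}$ has mean
\begin{equation}
\label{mean}
3\delta_r+\int_{-\delta_r}^{\delta_r}(1-|s|/\delta_r)\,|Z_r(s-3k)|\,ds,
\end{equation}
and its variance is at most twice this mean. Since $\E Z_\pm(t)^2\le3$, we have $\E O_k^2\le C_1$. The variable $O_k$ is a function of the inputs in $J_k$ and in the windows $J_{k+L_c}$, and of the driving noise of the channels $\pm$ during $J_k$.

\emph{Step 2: a single comparison.}
Fix $k$ and $c$, and write $k'=k+L_c$ and $a=a_c$. Let $m_k$ be the conditional mean of $O_k$ given the inputs in $J_k\cup J_{k'}$. Put $M_k=2(N_1+N_2)(J_{k'})$, so that $\E M_k^2=168$. We claim that for suitable $\delta,\kappa\in(0,1)$,
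\begin{equation}
\label{signal}
|m_k|\le aM_k,\qquad\E(\sigma_k\sigma_{k'}m_k)\ge\kappa a.
\end{equation}

The contribution $R=\sum_{c'\ne c}a_{c'}X(t-3L_{c'})$ of the other lags is symmetric, with $\E R^2\le1/8$. Put $g(z)=\E|z+R|$ and $\Gamma(y,y')=g(y+ay')-g(y-ay')$. By \eqref{mean},
\[
m_k=\int_{-\delta}^\delta(1-|s|/\delta)\,\Gamma_s\,ds,\qquad\Gamma_s=\Gamma\big(X(s-3k),X(s-3k')\big).
\]
The function $g$ is even, convex and $1$-Lipschitz. Hence $|\Gamma_s|\le aM_k$, which gives the first claim, and $yy'\,\Gamma(y,y')\ge0$. Moreover
\[
\Gamma(1,1)=\int_{1-a}^{1+a}\Prob(|R|\le z)\,dz\ge a,
\]
so $\E(\sigma_k\sigma_{k'}\Gamma_0)\ge e^{-4}a$. Since $\Prob(\Gamma_s\ne\Gamma_0)\le8\delta$ for $|s|\le\delta$, the Cauchy--Schwarz inequality gives
\[
\E(\sigma_k\sigma_{k'}\Gamma_s)\ge a\big(e^{-4}-2\sqrt{168\cdot8\delta}\big).
\]
Fix $\delta$ so small that the bracket is at least $e^{-4}/2$, and put $\kappa=\delta e^{-4}/2$.

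\emph{Step 3: the lags.}
Let $q_i=2qi^2$, with an integer $q\ge2$ so large that
\[
\rho:=\sum_{i\ge1}2/q_i\le(\kappa/160)^2.
\]
Put $\ell_1=1$, $\ell_{i+1}=8q_i\ell_i$, and
\[
A_i=\{4y+z:\ y\in\{0,\ldots,q_i/2-1\},\ z\in\{0,1\}\},\qquad P_n=\prod_{i<n}(q_i/2).
\]
Then $|A_i|=q_i$ and $P_n\ge((n-1)!)^2$.

A \emph{site} is a finite sum $x=\sum_ix_i\ell_i$ with digits $x_i\in A_i$. Let $\X$ be the set of sites. An integer has at most one such expansion with digits in $[-1,4q_i)$, since these digits are distinct modulo $8q_i$. A \emph{block} of level $n$ is a maximal set of sites that agree in all digits beyond the $n$-th. It has $q_n$ children, which are blocks of level $n-1$ indexed by $A_n$. Let $B_n$ be the block of level $n$ that contains $0$.

For a large integer $n_0$, let $B=B_{n_0}$. Let $c$ run through the triples $(n,u,v)$ with $n>n_0$ and $u<v$ in $A_n$. Take $n_0$ so large that $\sum_{n>n_0}q_n^22^{1-n}\le1$. By Kraft's inequality we can assign to each $c=(n,u,v)$ a word $w^c\in\{0,1\}^{n-1}$ so that no word is a prefix of another. Define
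\[
L_c=(v-u)\,\ell_n+\sum_{i<n}(1-2w_i^c)\,\ell_i,\qquad a_c=2^nP_n^{-1/2}.
\]
Then $0<L_c\le\ell_{n+1}\le q_n16^nP_n$. For large $n_0$ we have $\sum_ca_c\le1/4$. For $0\le\gamma<1$,
\[
\sum_ca_c^2L_c^\gamma\le\sum_nq_n^3\,64^nP_n^{\gamma-1}<\infty,
\]
which gives the stated integrability of the link functions.

Call $x\in\X$ a \emph{receiver} for $c=(n,u,v)$ if $x_n=u$ and $x_i\equiv w^c_i\pmod4$ for all $i<n$. A site is a receiver for at most one $c$. Its partner $x'=x+L_c$ lies in child $v$ of the same block of level $n$, and $x'_i\equiv1-w^c_i\pmod4$ for $i<n$. Each block of level $n$ contains $P_n$ receivers for $c$. We need two facts.
\begin{itemize}
\item[(a)] The sets $\X+L_c$ are pairwise disjoint. In particular, the lags are distinct.
\item[(b)] If $x$ is a receiver for $c$ and $c'\ne c$, then $x+L_{c'}\notin\X$.
\end{itemize}
To prove them, take a position $i$ at which both $w^c$ and $w^{c'}$ are defined and differ. The $i$-th digit of a point of $\X+L_c$ is $1$ or $2$ modulo $4$ if $w^c_i=0$, and $3$ or $0$ modulo $4$ if $w^c_i=1$. This gives (a). In (b), the $i$-th digit of $x+L_{c'}$ is $2$ or $3$ modulo $4$, and hence is not in $A_i$.

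For a receiver $x$ for $c$, let $\zeta_x$ consist of the inputs in the windows $J_{x+L_{c'}}$, $c'\ne c$, and of the driving noise of the channels $\pm$ during $J_x$. Then $O_x$ is a function of $\zeta_x$ and the inputs in $J_x\cup J_{x'}$. By (a) and (b), the $\zeta_x$ are independent of each other, of the inputs in $\bigcup_{x\in\X}J_x$, and of the driving noise of channel $0$.

\emph{Step 4: reconstruction of the signs.}
For each block of level $n\ge n_0$ we compute estimates $\hat\sigma_x^{(n)}\in\{-1,0,1\}$ from the record up to time $1$. A \emph{good} block will have a subset, its \emph{core}, and a sign $\theta\in\{\pm1\}$, such that $\hat\sigma_x^{(n)}=\theta\sigma_x$ on the core. Other blocks are called bad.

Consider first a block $z+B$ of level $n_0$. By \eqref{mean} and the variance bound after it,
\[
K^{-1/2}\,Y_{0,z}\to\Big|\sum_{y\in B}b_y\,X(-3z-3y)\Big|\qquad\text{in probability as }K\to\infty.
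\]
By the choice of the $b_y$, the limit determines the integer vector $(X(-3x))_{x\in z+B}$ up to one common sign. Restrict attention to a finite set of such vectors that has probability close to one, and choose a vector whose limit value is nearest to $K^{-1/2}Y_{0,z}$. The signs of its entries are the estimates. Call the block good if they are all correct up to a common sign, and let its core be the whole block. For large $K$ the block is bad with probability at most $2^{-n_0}$.

In a block of level $n>n_0$, compute for each pair of children $u<v$ the statistic
\[
U_{uv}=\sum_x\hat\sigma^{(n-1)}_x\,\hat\sigma^{(n-1)}_{x'}\,O_x,
\]
where $x$ runs through the receivers for $(n,u,v)$ in the block. Choose signs $s_u\in\{\pm1\}$ that maximize $\sum_{u<v}s_us_v\sign U_{uv}$, and put $\hat\sigma^{(n)}_x=s_u\hat\sigma^{(n-1)}_x$ on child $u$. Call the block good if at most one child is bad and $\theta_u\theta_vU_{uv}>0$ for all good children $u<v$, where $\theta_u$ is the sign of child $u$. Its core is the union of the cores of its good children.

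In a good block, $s_u\theta_u$ takes the same value for all good children, and this value serves as $\theta$. Otherwise the good children would split, according to this value, into groups of sizes $1\le k\le k'$, with $k'\ge2$. Reversing $s_u$ in the smaller group would increase the maximized sum by at least $2kk'-2k>0$.

In a good block of level $n$, consider the sites with any prescribed pattern of residues $(x_i\bmod4)_{i\le n}$. They are spread evenly over $q_n/2$ children, of which at most one is bad. By induction, the proportion of them outside the core is at most $\sum_{i\le n}2/q_i\le\rho$.

\emph{Step 5: most blocks are good.}
Fix a block of level $n>n_0$ and children $u<v$. Write $a=a_{(n,u,v)}$ and $P=P_n$. Let $\A$ be generated by the inputs in $\bigcup_{x\in\X}J_x$, the driving noise of channel $0$, and the $\zeta_x$ of all receivers for triples of level less than $n$. The estimates, cores and signs of the children are $\A$-measurable. By Step 3, the $P$ variables $O_x$ in $U_{uv}$ are conditionally independent given $\A$, with means $m_x$. Hence
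\begin{equation}
\label{noise}
\E\big(U_{uv}-\E(U_{uv}\mid\A)\big)^2\le C_1P.
\end{equation}

If both children are good, at most $2\rho P$ pairs $(x,x')$ have a member outside the respective core. By \eqref{signal} and the Cauchy--Schwarz inequality,
\[
\theta_u\theta_v\,\E(U_{uv}\mid\A)\ge\sum_x\sigma_x\sigma_{x'}m_x-2a\Big(2\rho P\sum_xM_x^2\Big)^{1/2}.
\]
Each of the two sums has $P$ independent and identically distributed terms. By \eqref{signal} and Chebyshev's inequality, the first is at least $3\kappa aP/4$ and the second is at most $200P$, except with probability $O(1/P)$. The right side is then at least
\[
(3\kappa/4-40\sqrt\rho)\,aP\ge\kappa aP/2.
\]
Together with \eqref{noise}, this gives
\[
\Prob\big(u,v\text{ good and }\theta_u\theta_vU_{uv}\le0\big)\le\frac{C_2}{a^2P}=C_2\,4^{-n}.
\]

Whether a block is good depends only on the inputs and the driving noise of channel $0$ in its own windows, and on the $\zeta_x$ of its own receivers. So different children are good independently. Let $p_n$ be the supremum of the probabilities that a block of level $n$ is bad. Then
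\[
p_n\le q_n^2\,p_{n-1}^2+C_2\,q_n^2\,4^{-n}.
\]
Take $n_0$ so large that also $(4+C_2)q_n^2\le2^n$ for all $n>n_0$, and $2^{1-n_0}\le\eps$. Since $p_{n_0}\le2^{-n_0}$, induction gives $p_n\le2^{-n}$. The event $\mathcal E$ that all blocks $B_n$, $n\ge n_0$, are good thus has probability at least $1-\eps$.

\emph{Step 6: conclusion.}
Put
\[
W=\limsup_{n\to\infty}\ \hat\sigma_0^{(n)}\,\frac1{|B_n|}\sum_{x\in B_n}\hat\sigma_x^{(n)}\sigma_x.
\]
Omitting finitely many sites from the sums does not change $W$. Hence $W$ is $\F_S(1)\vee\F(-T)$-measurable for every $T$.

On $\mathcal E$, the site $0$ lies in the core of every $B_n$, and the core contains all but a proportion $\rho$ of $B_n$. The $n$-th term in the definition of $W$ is therefore $\sigma_0$ times a number that is at least $|B_n|^{-1}\sum_{x\in B_n}\sigma_x^2-2\rho$. By the law of large numbers, this bound tends to $\E\sigma_0^2-2\rho>0$. So $\sign W=\sigma$ almost surely on $\mathcal E$, which proves (ii).

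By (i), every function of $N_S$ differs from $\sigma$ with probability at least $\Prob(\sigma=1)\ge e^{-2}>\eps$. Thus $\sign W$ is not $\F_S(1)$-measurable, and \eqref{CM} fails.
\end{proof}

\end{document}
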